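# Worst-Case Overshoot and Capture Angle of the Bias-Free Generalized Complementary Attitude Filter

Claude

*Autonomous unpublished manuscript*

## I. Introduction

The nonlinear complementary filter of Mahony *et al.* [1] is a standard way to fuse a rate gyro with measurements of known directions. Without noise or bias correction, its transient is completely understood. Berkane and Tayebi [2] solved the error equation in closed form, and every error of less than 180° decreases monotonically to zero.

Jensen [3] replaced the scalar gains by positive definite matrices and showed that the resulting generalized filter contains two forms of the multiplicative extended Kalman filter (MEKF). The Lyapunov argument of [1] survives this change, but the error angle may now grow before it decays. How far can it grow, and how small an initial error can defeat the filter?

Almost global stability answers neither question. The Lyapunov function guarantees recovery from errors below $2\arcsin\sqrt{a_1/a_3}$, where $a_1$ and $a_3$ are the extreme eigenvalues of the sensor information matrix (compare [2, Eq. (33)]). This guarantee shrinks to zero as one sensor dominates or the directions become parallel. Later work finds explicit regions of attraction for other measurement models [4, 5], or obtains global convergence by changing the observer [6, 7]. The questions above do not appear to have been studied.

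This work answers both exactly for the bias-free filter with noise-free measurements of fixed, not all parallel, directions and fixed weights. For a gain with condition number at most $\kappa$, put $\alpha=\arcsin\frac{\kappa-1}{\kappa+1}$ and

$$
\Theta_\kappa(\theta)=2\arcsin\Big(\cos\alpha\,\sin\frac\theta2\Big)+2\tan\alpha\;\operatorname{arsinh}\Big(\sin\alpha\,\tan\frac\theta2\Big). \tag{1}
$$

Over all sensor sets and motions, the supremum of the error angle reached from an initial angle $\theta_0$ is $\min\{\pi,\Theta_\kappa(\theta_0)\}$. The *capture angle*, below which convergence is guaranteed, is the root $\theta_*$ of $\Theta_\kappa(\theta_*)=\pi$. Both values are sharp for each constant gain with condition number $\kappa$. For $\kappa=4$ and $a_3/a_1=100$, the guarantee rises from 11.5° to 127.5°.

Two further results are proven in the same noise-free setting. With bias correction and any fixed constant gains, there is no sensor-independent capture angle: for weights summing to one, the Lyapunov estimate has the right order even if the initial bias estimate is exact. On the other hand, bias-free Kalman gains with isotropic gyro noise and initial covariance have a sensor-independent capture angle, although their condition numbers are not bounded uniformly in the sensors.

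## II. Attitude Estimation

The attitude $C\in SO(3)$ obeys $\dot C=C\boldsymbol\omega_\times$. A *motion* is any such curve with bounded, piecewise continuous $\boldsymbol\omega$. The gyro reads $\check{\boldsymbol\omega}=\boldsymbol\omega+\mathbf b$ with constant bias $\mathbf b$. A *sensor set* consists of constant inertial unit vectors $\mathbf v_n$, not all parallel, and constant weights $k_n>0$. The vectors $C^T\mathbf v_n$ are measured. The generalized attitude filter [3] is

$$
\begin{aligned}
\dot{\hat C}&=\hat C\big(\check{\boldsymbol\omega}-\hat{\mathbf b}+K_P\boldsymbol\omega_{\rm err}\big)_\times,\qquad
\dot{\hat{\mathbf b}}=-K_I\boldsymbol\omega_{\rm err},\\
\boldsymbol\omega_{\rm err}&=\sum_n k_n\,(C^T\mathbf v_n)\times(\hat C^T\mathbf v_n),
\end{aligned}\tag{2}
$$

with symmetric positive definite $K_P$ and $K_I$. The *bias-free* filter has $\mathbf b=\hat{\mathbf b}=\mathbf 0$ and no equation for $\hat{\mathbf b}$.

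The sensors enter only through $M=\sum_n k_n\mathbf v_n\mathbf v_n^T$, or equivalently through the information matrix $A=\operatorname{tr}(M)I-M$. Choose right-handed inertial axes $\mathbf u_1,\mathbf u_2,\mathbf u_3$ in which $A=\operatorname{diag}(a_1,a_2,a_3)$, with the entries in increasing order. Each $a_i$ is the sum of two eigenvalues of $M\ge0$, so

$$
0<a_1\le a_2\le a_3\le a_1+a_2. \tag{3}
$$

The errors are $E=C\hat C^T$ and $\tilde{\mathbf b}=\mathbf b-\hat{\mathbf b}$. A solution *converges* if $(E,\tilde{\mathbf b})\to(I,\mathbf 0)$. Let $\theta\in[0,\pi]$ be the rotation angle of $E$. Represent $E=I+2c\,\mathbf q_\times+2\mathbf q_\times^2$ by a continuously varying unit quaternion $Q=(c,\mathbf q)$ with $c(0)\ge0$, so that $|\mathbf q|=\sin(\theta/2)$. Expanding the cross products gives

$$
C\boldsymbol\omega_{\rm err}=\sum_n k_n\mathbf v_n\times E\mathbf v_n=2\mathbf g,\qquad \mathbf g\equiv cA\mathbf q+\mathbf q\times A\mathbf q. \tag{4}
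$$

With $K=CK_PC^T$ and $\mathbf w=C\tilde{\mathbf b}+2K\mathbf g$, the error obeys $\dot E=-\mathbf w_\times E$, and

$$
\dot c=\tfrac12\mathbf w\cdot\mathbf q,\qquad
\dot{\mathbf q}=-\tfrac12(c\,\mathbf w+\mathbf w\times\mathbf q),\qquad
\dot{\tilde{\mathbf b}}=2K_IC^T\mathbf g. \tag{5}
$$

These equations are unchanged by $Q\mapsto-Q$.

Let $V=\mathbf q^TA\mathbf q$. For constant $K_I$, the Lyapunov function of [1, 3] is $U=2V+\frac12\tilde{\mathbf b}^TK_I^{-1}\tilde{\mathbf b}$, with the last term omitted in the bias-free case. From (4) and (5),

$$
\dot U=-4\,\mathbf g^TK\mathbf g,\qquad |\mathbf g|^2\ge c^2|A\mathbf q|^2\ge a_1c^2V. \tag{6}
$$

The first part of the next lemma is the usual sublevel-set estimate. The second is a connectedness argument of the kind familiar from the unwinding phenomenon [8].

**Lemma 1.** *Fix a sensor set, a motion, and constant gains, with or without bias correction. Let $\mathcal T_\pm=\{U<2a_1,\ \pm c>0\}$.*

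*(a) A solution that enters $\mathcal T_+$ or $\mathcal T_-$ stays there and converges.*

*(b) If a solution with $c(0)>0$ and $\tilde{\mathbf b}(0)=\mathbf 0$ enters $\mathcal T_-$, then some solution with a smaller initial angle and $\tilde{\mathbf b}(0)=\mathbf 0$ does not converge.*

*Proof.* Since $U$ is nonincreasing and $U\ge2a_1(1-c^2)$, a solution in $\mathcal T_\pm$ keeps $|c|$ bounded away from zero and $\tilde{\mathbf b}$ bounded. By (6), $\mathbf q$ is square integrable. Its derivative is bounded, so $\mathbf q\to\mathbf 0$. Then $\dot{\mathbf q}=\mp\frac12C\tilde{\mathbf b}+o(1)$ with $C\tilde{\mathbf b}$ uniformly continuous, which forces $\tilde{\mathbf b}\to\mathbf 0$.

For (b), consider initial errors on the shortest arc from $(1,\mathbf 0)$ to $Q(0)$. Those whose solutions enter $\mathcal T_+$ and those whose solutions enter $\mathcal T_-$ form disjoint, relatively open sets, each containing one endpoint. Some point of the arc therefore lies in neither. Its solution has $U\ge2a_1$ for all time. ∎

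## III. Bias-Free Generalized Attitude Filter

Fix $\kappa>1$, and write $\tau=\tan\alpha=(\kappa-1)/(2\sqrt\kappa)$. The function (1) increases from $0$ to $\infty$ on $[0,\pi)$, so $\theta_*$ is well defined. Small errors are amplified by the factor $\Theta_\kappa'(0)=(\kappa+1)/(2\sqrt\kappa)$, and $\theta_*\sim2\pi/\sqrt\kappa$ for large $\kappa$. Table 1 gives some values.

**Table 1. Capture angle**

| $\kappa$ | $\to1$ | 2 | 4 | 10 | 100 |
|---|---|---|---|---|---|
| $\theta_*$ | 180° | 153.7° | 127.5° | 94.5° | 35.1° |

Identify $\mathbb R^3$ with the tangent space of the unit sphere $S^3$ at $Q$ by the isometry $\mathbf x\mapsto(-\mathbf x\cdot\mathbf q,\ c\mathbf x+\mathbf x\times\mathbf q)$. Then $\nabla c=-\mathbf q$ and $\nabla V=2\mathbf g$, and the bias-free dynamics read $\dot Q=-K\mathbf g$.

The Kantorovich inequality [9] states that $\mathbf x^TK\mathbf x\ge\cos\alpha\,|\mathbf x||K\mathbf x|$ for every symmetric positive definite $K$ with condition number at most $\kappa$. Thus $K\mathbf g$ lies in a cone of half-angle $\alpha$ about $\mathbf g$. Similar cones are used to obtain convergence rates for preconditioned eigensolvers [10]. Here the cone shows that a differentiable function $F$ satisfies $\dot F\le0$ wherever

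$$
\nabla F\cdot\mathbf g\ge\sin\alpha\,|\nabla F||\mathbf g|. \tag{7}
$$

To construct such a function, introduce the coordinates

$$
c=\frac{\cos\xi}{\cosh s},\qquad q_1=\frac{\sin\xi}{\cosh s},\qquad (q_2,q_3)=\tanh s\,(\cos\phi,\sin\phi),\qquad s\ge0. \tag{8}
$$

If $\mathbf u_1$ is vertical, then $2\xi$ is the heading error and $s$ measures the tilt error. The metric is $(ds^2+d\xi^2)/\cosh^2s+\tanh^2s\,d\phi^2$. Put

$$
\bar a=a_2\cos^2\phi+a_3\sin^2\phi,\qquad \rho=(a_3-a_2)\sin\phi\cos\phi .
$$

The last inequality in (3) gives $|\rho|\le a_1/2$. Since $V=a_1\sin^2\xi+(\bar a-a_1\sin^2\xi)\tanh^2s$, the components of $\mathbf g$ along the unit coordinate vectors $\mathbf e_s,\mathbf e_\xi,\mathbf e_\phi$ are

$$
g_s=\frac{V-a_1\sin^2\xi}{\sinh s},\qquad g_\xi=\frac{a_1\sin\xi\cos\xi}{\cosh s},\qquad g_\phi=\rho\tanh s. \tag{9}
$$

When $A=\operatorname{diag}(0,1,1)$, only $g_s$ is nonzero. The gain can then trade tilt for heading at the rate $|d\xi/ds|=\tau$, so the error follows a rhumb line. This suggests the function $|\xi|+\tau s$.

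On the hemisphere $c>0$, let $r=\theta/2=\arccos c$. For fixed $r>0$, the constraint $\cos\xi=\cos r\cosh s$ makes $|\xi|+\tau s$ a function of $s$ alone. It equals $r$ at $s=0$, and its derivative $\tau-\tanh s/\tan|\xi|$ is strictly decreasing. The maximum is attained at $|\xi|=\xi_r$, $s=s_r$, where

$$
\tanh s_r=\tau\tan\xi_r,\qquad \sin\xi_r=\cos\alpha\sin r,\qquad \sinh s_r=\sin\alpha\tan r. \tag{10}
$$

The maximum value is $\frac12\Theta_\kappa(2r)$. Now define

$$
F=\begin{cases}|\xi|+\tau s,&\tanh s\le\tau\tan|\xi|,\\[2pt] \frac12\Theta_\kappa(2r),&\tanh s\ge\tau\tan|\xi|.\end{cases}
$$

By the preceding discussion, $F$ is continuous and

$$
r\le F\le\tfrac12\Theta_\kappa(2r). \tag{11}
$$

The second expression minus the first attains its minimum, zero, on the interface. Their gradients therefore agree there, and $F$ is continuously differentiable where $s>0$.

The next lemma shows that $F$ cannot increase until $V$ is small enough to confine the error by itself. Its proof uses the inequality

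$$
\tau\sinh s\le\sqrt3\,\cos\xi\,\sin(\xi+\tau s), \tag{12}
$$

which holds whenever $\xi,s>0$, $\tanh s\le\tau\tan\xi$, and $\xi+\tau s\le\pi/2$. It is proven in the Appendix.

**Lemma 2.** *For every sensor set, (7) holds at each point where $c>0$, $F<\pi/2$, and $V>a_1\sin^2F$.*

*Proof.* At $s=0$ one has $V=a_1\sin^2F$, so here $s>0$. The reflection $\xi\mapsto-\xi$ is an isometry preserving $V$ and $F$, so assume $\xi\ge0$.

*First case: $\tanh s\le\tau\tan\xi$.* Here $\nabla F$ is a positive multiple of $\tau\mathbf e_s+\mathbf e_\xi$, and (7) becomes $\tau g_s+g_\xi\ge\tau|\mathbf g|$. As $g_s,g_\xi\ge0$, this is equivalent to

$$
2\tau g_sg_\xi+g_\xi^2\ge\tau^2g_\xi^2+\tau^2g_\phi^2. \tag{13}
$$

By hypothesis,

$$
g_s\ge a_1\frac{\sin^2F-\sin^2\xi}{\sinh s}. \tag{14}
$$

The function $\sin2u$ is concave and nonnegative on $[0,\pi/2]$, so

$$
\sin^2F-\sin^2\xi=\int_\xi^F\sin2u\,du\ge\tfrac12(F-\xi)\sin2\xi=\tau s\sin\xi\cos\xi .
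$$

Hence $g_s\ge\tau g_\xi\,s/\tanh s\ge\tau g_\xi$, which gives

$$
\tau g_sg_\xi\ge\tau^2g_\xi^2. \tag{15}
$$

Next, the inequality $\tau\tan\xi\ge\tanh s$ gives $\tau g_\xi\ge a_1c^2\sinh s$. Also $g_\xi=a_1c\sin\xi$. Using (14), then (12), and finally $|\rho|\le a_1/2$,

$$
\tau g_sg_\xi+g_\xi^2\ \ge\ a_1^2c^2\sin^2F\ \ge\ \tfrac13a_1^2\tau^2\tanh^2s\ \ge\ \tau^2g_\phi^2. \tag{16}
$$

The sum of (15) and (16) is (13).

*Second case: $\tanh s\ge\tau\tan\xi$.* Here $\nabla F$ is a positive multiple of $\mathbf q$, and (7) becomes $\mathbf q\cdot\mathbf g\ge\tau|\mathbf q\times\mathbf g|$. By (4), this is

$$
cV\ge\tau|\mathbf q\times A\mathbf q|. \tag{17}
$$

Apply (12) at the point (10), for which $\xi_r+\tau s_r=F$. Since $\tanh s_r\le\sin r\le\sin F$,

$$
\tau^2\tan^2r=\frac{\tau^2\sinh^2s_r}{\cos^2\xi_r}+\tanh^2s_r\le4\sin^2F. \tag{18}
$$

Write $p=\tanh s\le\sin r$ and $y=(\bar a-a_1)p^2=V-a_1\sin^2r\ge0$. The case assumption says that $\tau q_1\le cp$. Direct expansion gives

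$$
|\mathbf q\times A\mathbf q|^2=q_1^2p^2(\bar a-a_1)^2+p^2\rho^2\sin^2r .
$$

Therefore, by (18),

$$
\tau^2|\mathbf q\times A\mathbf q|^2\le c^2y^2+\tfrac14a_1^2\tau^2\sin^4r\le c^2\big(y^2+a_1^2\sin^2r\,\sin^2F\big).
$$

Finally, $V^2-y^2=a_1\sin^2r\,(V+y)\ge a_1^2\sin^2r\,\sin^2F$. This proves (17). ∎

**Theorem 1 (Overshoot and capture).** *Consider the bias-free filter with any sensor set and any motion. Suppose that, along the solution, $K_P(t)$ is measurable and locally bounded, has condition number at most $\kappa$, and satisfies $K_P\ge k_PI$ for some constant $k_P>0$. The gain may depend on the solution in any way. If $\theta(0)<\theta_*$ and $\Theta=\Theta_\kappa(\theta(0))$, then for all $t\ge0$,*

$$
\theta(t)\le\Theta,\qquad V(t)\le V(0)\exp\big(-2k_Pa_1\cos^2(\Theta/2)\,t\big).
$$

*More generally, these bounds hold for any $\Theta<\pi$ such that $c(0)>0$ and $2F(Q(0))\le\Theta$.*

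*Proof.* By (11), it suffices to prove the general statement. Let $R=\Theta/2$, and let $T\in[0,\infty]$ be the first time at which $V\le a_1\sin^2R$. The set $\mathcal S=\{c>0,\ F\le R\}$ is compact and lies in $\{r\le R\}$.

Suppose that the solution is outside $\mathcal S$ at a time $t_2\le T$, and let $t_1<t_2$ be the last earlier time at which it is in $\mathcal S$. The hypotheses of Lemma 2 hold at $t_1$, and by continuity they hold shortly afterward. Then $\dot F\le0$ almost everywhere on an interval beginning at $t_1$. This contradicts the choice of $t_1$, so $r\le R$ up to time $T$.

After $T$, the monotonicity of $V$ gives $a_1\sin^2r\le V\le a_1\sin^2R$, so $r\le R$ by continuity. Thus $c\ge\cos R$ for all time, and (6) gives $\dot V\le-2k_Pa_1\cos^2R\;V$. ∎

No variation of the gain is needed to approach this bound. The motion of the body can rotate a constant gain into the worst orientation.

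**Theorem 2 (Sharpness).** *Consider the bias-free filter with any constant $K_P$ of condition number $\kappa>1$, and let $0<\theta_0<\pi$. For each statement below, there is a smooth motion, at rest after a finite time, such that the statement holds for every sensor set with $M$ sufficiently close to $M_0=\operatorname{diag}(1,0,0)$.*

*(a) For a prescribed $\theta'<\min\{\pi,\Theta_\kappa(\theta_0)\}$, some solution with $\theta(0)=\theta_0$ reaches an angle greater than $\theta'$.*

*(b) If $\theta_0>\theta_*$, some solution with $\theta(0)<\theta_0$ does not converge. In addition, the solutions from a nonempty open set of initial errors with $\theta(0)<\theta_0$ pass through $\theta=\pi$.*

*Proof.* Let $\mathbf z_-$ and $\mathbf z_+$ be unit eigenvectors for the least and greatest eigenvalues of $K_P$. The unit vector $\mathbf f_1=(\sqrt\kappa\,\mathbf z_-+\mathbf z_+)/\sqrt{\kappa+1}$ gives equality in the Kantorovich inequality. Hence $K_P\mathbf f_1=\lambda(\mathbf f_1+\tau\mathbf f_2)$ for some $\lambda>0$ and some unit vector $\mathbf f_2\perp\mathbf f_1$.

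First take $M=M_0$, for which (5) and (9) still make sense and $\mathbf g=(\tanh s/\cosh s)\,\mathbf e_s$. Start from the point (10) with $r=\theta_0/2$, and define a curve by

$$
\dot s=-\lambda\tanh s,\qquad\dot\xi=\lambda\tau\tanh s,\qquad\phi=0 .
$$

Let $C(t)$ be the rotation taking $\mathbf f_1$ to $\mathbf e_s$ and $\mathbf f_2$ to $-\mathbf e_\xi$ along this curve. It is smooth in $t$, and $K\mathbf g=\lambda g_s(\mathbf e_s-\tau\mathbf e_\xi)$. The curve therefore solves $\dot Q=-K\mathbf g$ for this motion. Since $\xi+\tau s$ is constant, $s\to0$ and $\xi\to\frac12\Theta_\kappa(\theta_0)$.

In particular, $\theta(T)>\theta'$ at some finite time $T$. Bring the body smoothly to rest after $T$. Continuous dependence on $M$ over $[0,T]$ proves (a).

For (b), decrease $\theta_0$ so that $\pi<\Theta_\kappa(\theta_0)<2\pi$. Then $-Q(t)$ tends to a point of the hemisphere $c>0$ at which $F=\pi-\frac12\Theta_\kappa(\theta_0)<\pi/2$. Choose $T$ with $c(T)<0$ and $F(-Q(T))<\pi/2$, and again stop the body after $T$.

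The function $F$ depends on $M$ only through the eigenspace of its largest eigenvalue, which varies continuously near $M_0$. Both inequalities at time $T$ thus persist under small changes of $M$ and of the initial error. For every such sensor set, Theorem 1 applied to $-Q$ from time $T$ gives $Q\to(-1,\mathbf 0)$. These solutions cross $c=0$, where $\theta=\pi$, and enter $\mathcal T_-$. Lemma 1(b) supplies the solution that does not converge. ∎

The sensor sets in Theorem 2 include two nearly parallel directions, and two orthogonal directions with very unequal weights. They also include positive definite $M$ with distinct eigenvalues, as assumed in [3]. Part (b) is consistent with almost global stability. It does show that the exceptional set is larger than the three equilibria excluded in [3, Theorem 1], and that it reaches angles well below 180°.

## IV. Gyro Bias Correction

A bias integrator gives a tilt error a second way to become a heading error. The tilt is stored as a bias error, a turn of the body points that bias error along $\mathbf u_1$, and the heading then drifts almost unopposed. The result resembles a cycle slip in a phase-locked loop, and it occurs even for scalar gains.

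**Theorem 3 (Capture angle with an integrator).** *Fix constant gains $K_P$ and $K_I$ and a rate $\Omega>0$. There are $\gamma,\epsilon_0>0$ such that the following hold for every sensor set with $\sum_nk_n=1$.*

*(a) For every motion, each solution with $\tilde{\mathbf b}(0)=\mathbf 0$ and $\theta(0)<2\sqrt{a_1}$ converges.*

*(b) If $a_1<\epsilon_0$, there is a motion about a fixed axis, with $|\boldsymbol\omega|\le\Omega$, for which some solution with $\tilde{\mathbf b}(0)=\mathbf 0$ and $\theta(0)<\gamma\sqrt{a_1}$ does not converge.*

*Proof.* The normalization gives $\frac12\le a_2\le a_3\le1$ and $\|M-\mathbf u_1\mathbf u_1^T\|\le a_1$. Part (a) follows from Lemma 1(a), because $U(0)\le\theta(0)^2/2$.

For (b), write $a_1=\mu\delta^2$, where $\mu\in(0,1]$ is fixed below and $\delta$ is small. Take $E(0)=\exp(\delta\,\mathbf u_{2\times})$, $\tilde{\mathbf b}(0)=\mathbf 0$, and $C(0)=I$. The body spins about $\mathbf u_3$ at rate $\Omega$ until $t_1$, rests until $t_2$, and then resumes the spin. The constants in the $O(\cdot)$ terms depend only on $K_P$, $K_I$, and $\Omega$.

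*Reduction to a linear system.* Let $\mathbf z=\mathbf u_1\times E\mathbf u_1$, $p=\tanh s$, and $\Pi=I-\mathbf u_1\mathbf u_1^T$. Then $|E\mathbf u_1-\mathbf u_1|=2p$ and $|\mathbf z|=2p\sqrt{1-p^2}$, and (4) gives $2\mathbf g=\mathbf z+O(a_1)$. Since $p^2\le U\le\delta^2/2$, the quantities $p$, $\mathbf z$, $\tilde{\mathbf b}$, and $\mathbf w$ are $O(\delta)$ for all time. Follow the angle $\xi$ continuously from $\xi(0)=0$. Equation (5) and $\dot{\mathbf z}=-\mathbf u_1\times(\mathbf w\times E\mathbf u_1)$ yield

$$
\dot{\mathbf z}=-\Pi(C\tilde{\mathbf b}+K\mathbf z)+O(\delta^2),\qquad
\dot{\tilde{\mathbf b}}=K_IC^T\mathbf z+O(\mu\delta^2), \tag{19}
$$

$$
\dot\xi=-\tfrac12\mathbf u_1^T(C\tilde{\mathbf b}+K\mathbf z)+O(\delta^2). \tag{20}
$$

Consider (19) without its remainders, as a linear system on $\mathbf u_1^\perp\times\mathbb R^3$. Its energy $\frac12|\mathbf z|^2+\frac12\tilde{\mathbf b}^TK_I^{-1}\tilde{\mathbf b}$ has derivative $-\mathbf z^TK\mathbf z$. If the energy is constant on an interval, then $\mathbf z=\mathbf 0$ there, and $\tilde{\mathbf b}$ is constant and parallel to $C^T\mathbf u_1$.

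During the spin, this forces $\tilde{\mathbf b}=\mathbf 0$. The map over one period is therefore a strict contraction in the energy norm, and the linear system is exponentially stable.

During the rest, the linear system conserves

$$
\beta=\frac{\mathbf u_1^TCK_I^{-1}\tilde{\mathbf b}}{\mathbf u_1^TCK_I^{-1}C^T\mathbf u_1}.
$$

Its state space splits into the line of equilibria $(\mathbf 0,\beta C^T\mathbf u_1)$ and the invariant hyperplane $\beta=0$. On this hyperplane it is exponentially stable, by LaSalle's principle.

*First spin.* For the linear solution starting at $(\mathbf u_2,\mathbf 0)$, the numerator of $\beta(t)$ is

$$
\int_0^t\mathbf u_1^TC(t)C(t')^T\mathbf z(t')\,dt'=-\int_0^t\sin\big(\Omega(t-t')\big)\,z_2(t')\,dt' .
$$

Fix $t_1>0$ small enough that this is negative at $t=t_1$. The true solution has $\mathbf z(0)=\sin\delta\;\mathbf u_2$. Hence $\beta(t_1)=-\beta_1\delta+O(\delta^2)$ for a constant $\beta_1>0$, and $\xi(t_1)=O(\delta)$. Let $\nu>0$ be a decay rate valid for both stable linear systems above.

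*Rest.* Variation of constants on the stable hyperplane, together with (19) and (20), gives

$$
\dot\beta=O(\mu\delta^2),\qquad \dot\xi=-\tfrac12\beta+O\big(\delta e^{-\nu(t-t_1)}+\delta^2\big).
$$

Over a rest of length $5\pi/(\beta_1\delta)$, the value of $\beta$ changes by $O(\mu\delta)$. Fix $\mu$ so small that $\beta\le-\beta_1\delta/2$ throughout, for all small $\delta$. Then $\xi$ would increase by at least $5\pi/4-O(\delta)$. End the rest at the first time $t_2$ at which $\xi=\pi$.

*Second spin.* Now $(\mathbf z,\tilde{\mathbf b})=O(\delta e^{-\nu(t-t_2)}+\delta^2)$. At $t_3=t_2+\nu^{-1}\ln(1/\delta)$, both $p$ and $\tilde{\mathbf b}$ are $O(\delta^2)$. Integration of (20) gives $\xi(t_3)=\pi+O(\delta)$. Since $V\le a_1\sin^2\xi+p^2$, it follows for small $\delta$ that

$$
c(t_3)<0,\qquad U(t_3)=O(\delta^4)<2\mu\delta^2=2a_1 .
$$

The solution has entered $\mathcal T_-$. Lemma 1(b), applied to this motion, proves (b) with $\gamma=\mu^{-1/2}$. ∎

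## V. Bias-Free Extended Kalman Filters

Let the weights $k_n$ be the inverse measurement variances, and let the gyro noise covariance used for tuning be $\sigma^2I$ with $\sigma>0$. The bias-free MEKF of [3] is the bias-free filter with $K_P=P$, where

$$
\dot P=[P,\boldsymbol\omega'_\times]+\sigma^2I-P\hat C^TA\hat CP,\qquad
\boldsymbol\omega'=\boldsymbol\omega+\tfrac12P\boldsymbol\omega_{\rm err}. \tag{21}
$$

Replacing the factor $\frac12$ by $1$ gives the invariant extended Kalman filter [11]. For that filter, $D=\hat CP\hat C^T$ satisfies $\dot D=\sigma^2I-DAD$.

In both cases the steady-state condition number is $\sqrt{a_3/a_1}$, so Theorem 1 gives no angle valid for all sensor sets. However, the motion cannot orient these gains freely, and this restores a uniform guarantee.

**Theorem 4 (Kalman gains).** *The following hold for the bias-free filter with any sensor set and any motion.*

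*(a) Let $K_P=\hat C^TD\hat C$, where $D(t)=\operatorname{diag}(d_1,d_2,d_3)$ is continuous and*

$$
d_1\ge d_2\ge d_3\ge k_P>0,\qquad a_1d_1\le a_2d_2\le a_3d_3 .
$$

*If $\theta(0)<\arccos(-13/14)\approx158.2^\circ$, then $\theta$ decreases monotonically to zero. This applies to the invariant extended Kalman filter when $P(0)$ is a positive multiple of $I$.*

*(b) For the MEKF (21), let $P(0)>0$ have condition number $\kappa_0$. If $\kappa_0\sin^2(\theta(0)/2)<\frac12$, then*

$$
\sin(\theta(t)/2)\le\sqrt{\kappa_0}\,\sin(\theta(0)/2)
$$

*and $\theta\to0$ exponentially. In particular, for $\kappa_0=1$, every error below 90° converges without exceeding its initial angle.*

*Proof.* (a) Here $K=EDE^T$ and $E^T\mathbf q=\mathbf q$. Applying (4) to $E^T$ shows that $E^T\mathbf g=cA\mathbf q-\mathbf q\times A\mathbf q$. Thus

$$
\dot c=c\sum_ia_id_iq_i^2-q_1q_2q_3\big[(d_1-d_2)(a_3-a_2)-(d_2-d_3)(a_2-a_1)\big].
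$$

The first product in the bracket lies in $[0,a_1d_1]$ by (3). So does the second, because $a_3(d_2-d_3)\le(a_3-a_2)d_2\le a_1d_1$. Since $|q_1q_2q_3|\le|\mathbf q|^3/\sqrt{27}$,

$$
\dot c\ge a_1d_1\sin^2r\,\Big(\cos r-\frac{\sin r}{\sqrt{27}}\Big).
$$

The last factor is positive exactly when $\cos\theta>-13/14$, and it grows as $r$ decreases. This proves monotone convergence.

For the invariant filter, $D$ remains diagonal, with

$$
\dot d_i=\sigma^2-a_id_i^2,\qquad \frac{d}{dt}(a_id_i)=a_i\sigma^2-(a_id_i)^2 .
$$

Scalar comparison preserves both orderings and gives $d_3\ge\min\{d_3(0),\sigma/\sqrt{a_3}\}$.

(b) The commutator in (21) does not move eigenvalues. Comparison for the extreme eigenvalues gives

$$
\min\{\lambda_{\min}(P(0)),\sigma/\sqrt{a_3}\}\,I\le P\le\ell I,\qquad \ell(t)=\lambda_{\max}(P(0))+\sigma^2t .
$$

Let $\mathbf x=C^T\mathbf q$. By (5) and (21),

$$
\dot{\mathbf x}=-\boldsymbol\omega'\times\mathbf x-\tfrac12cP\boldsymbol\omega_{\rm err},\qquad
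\frac{d}{dt}P^{-1}=[P^{-1},\boldsymbol\omega'_\times]-\sigma^2P^{-2}+\hat C^TA\hat C .
$$

Consider the usual Kalman filter Lyapunov function $L=\mathbf x^TP^{-1}\mathbf x$ [12]. The terms containing $\boldsymbol\omega'$ cancel in $\dot L$. Moreover, $\mathbf x\cdot\boldsymbol\omega_{\rm err}=2cV$ and $\hat C\mathbf x=E^T\mathbf q=\mathbf q$. Hence

$$
\dot L=(1-2c^2)V-\sigma^2|P^{-1}\mathbf x|^2\le-V\cos\theta-\sigma^2L/\ell .
$$

Thus $\ell L$ is nonincreasing while $\theta\le\pi/2$, and during that time

$$
\sin^2(\theta/2)\le\ell L\le\ell(0)L(0)\le\kappa_0\sin^2(\theta(0)/2)<\tfrac12 .
$$

The angle therefore never reaches $\pi/2$. Exponential convergence follows from (6) and the lower bound on $P$. ∎

## VI. Conclusions

For the noise-free, bias-free generalized attitude filter, the condition number of the gain determines the worst-case overshoot and the capture angle over all sensor sets and motions. Both are given by (1). The worst case is approached when one direction dominates and the error follows a rhumb line from tilt into heading.

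A constant-gain bias integrator removes any sensor-independent guarantee. Bias-free Kalman gains with isotropic gyro noise and initial covariance retain one: at least 158.2° for the invariant filter and at least 90° for the MEKF (21). These two angles are sufficient and are not claimed to be sharp. The exact capture angle for an individual sensor set, and the effect of measurement noise, are not determined here.

## Appendix

The notation follows [3] where possible. Hats denote estimates, $\mathbf x_\times\mathbf y=\mathbf x\times\mathbf y$, and $[X,Y]=XY-YX$. The condition number of a symmetric positive definite matrix is the ratio of its greatest and least eigenvalues. The quantities $\mathbf v_n$, $M$, $A$, $K$, and $E$ are in inertial coordinates, and $E$ is the matrix written $\tilde C^{\mathcal I}$ in [3].

To prove (12), put $\psi=\tau s$. Since $\xi+\psi\le\pi/2$,

$$
\cos\xi\sin(\xi+\psi)=\sin\psi+\sin\xi\cos(\xi+\psi)\ge\sin\psi .
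$$

It is therefore enough to show that

$$
G\equiv\frac{\psi}{\sin\psi}\cdot\frac{\sinh s}{s}\le\sqrt3 .
$$

Both factors are increasing functions, and the hypotheses give

$$
s\tanh s\le\psi\tan\xi\le\psi\cot\psi\le1 .
$$

Since $1.25\tanh1.25>1$, it follows that $s<1.25$. If $\psi\le1.25$, then $G<1.32\times1.29<\sqrt3$. If $\psi>1.25$, then

$$
s\tanh s<1.25\cot1.25<0.42<0.7\tanh0.7 ,
$$

so $s<0.7$ and $G<(\pi/2)\times1.09<\sqrt3$. This proves (12).
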